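# Group calibration without knowing the group: optimal rates and the conflict with accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Simchowitz and Hardt showed that a score trained without fairness constraints is calibrated for any group, up to the square root of its excess risk. We identify the quantity that governs this guarantee exactly. For every learner and every distribution, the expected smooth calibration gap on the worst group of feature values equals, within a factor of five, the excess risk itself plus a weak error that captures the learner's bias. We then show that well-specified least squares on $d$ features calibrates every such group at the optimal rate $d/n+1/\sqrt n$, instead of $\sqrt{d/n}$, for every feature distribution. In Hölder models, accuracy and group calibration conflict. Every rate-optimal learner is polynomially worse calibrated than one that overfits, and we determine the whole frontier. Both phenomena persist for the unsmoothed gap when group composition varies continuously with true risk. For that gap we also find the minimax rate over every linear class.

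## 1 Introduction

Most risk scores are fitted by minimizing a prediction loss, and are audited later on groups that played no part in training. A standard audit checks *group calibration*: among the members of a group who receive score $t$, a fraction $t$ should have a positive outcome.

Liu, Simchowitz and Hardt [2019] explained why such audits often succeed. They bounded the calibration gap for any attribute by the square root of the excess risk, and gave a two-dimensional example in which the square root is needed. This suggests that a score is calibrated to the extent that it is accurate, and that a learner who does not know the group should simply minimize risk.

We show that both suggestions fail in high dimension. The error of a learned score has a systematic part and a part that varies with the training sample. A group can line up with the first part. When the second part is spread over many directions, no group fixed before the sample is drawn can line up with it, however complicated the group is. Risk weighs the two parts equally, and calibration does not.

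### 1.1 Our results

Let $Y$ be a binary outcome, $X$ the features and $\eta(x)=\mathbb E[Y\mid X=x]$. A learner receives $n$ examples and returns a score $\hat f$. It is not told which attribute $A$ will be audited. The attribute may depend on the distribution and on the learner, but not on the realized sample.

We use two measures. The *calibration gap* $\mathbf{cal}_f(A)=\mathbb E|f-\mathbb E[Y\mid f,A]|$ is that of Liu et al. The *smooth gap* $\mathbf{scal}_f(A)$ measures how far the scores must move to become exactly group calibrated. Let $R$ be the expected excess square loss over $\eta$. Define the *weak error* as the expected error in the worst fixed bounded average of the score:
$$W=\sup_{|\varphi|\le1}\ \mathbb E_{\rm sample}\big|\mathbb E_X[(\hat f-\eta)\varphi]\big|.$$

**Theorem 1.1 (Informal).** *For every learner and distribution,*
$$\max\{R,W\}\le\sup_{A=A(X)}\mathbb E\,\mathbf{scal}_{\hat f}(A)\le R+4W.$$

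Since $W\le\sqrt R$, this recovers the square-root bound for the smooth gap. For the most basic unconstrained learner, $W$ is much smaller.

**Theorem 1.2 (Informal).** *If $\eta$ lies in a $d$-dimensional linear class and is bounded away from $0$ and $1$, least squares has smooth gap $O(d/n+1/\sqrt n)$ for every such attribute and every feature distribution. No learner does better.*

Gap $\varepsilon$ thus costs $d/\varepsilon+1/\varepsilon^2$ samples, where the earlier bound asks for $d/\varepsilon^2$. Up to $d=1/\varepsilon$, calibrating an arbitrary unknown group is no harder than estimating one mean.

When the learner must also choose how much to regularize, risk and calibration call for different choices.

**Theorem 1.3 (Informal).** *In any model whose optimal $L_1$ estimation error is of order $n^{-s/(2s+1)}$, a learner with worst-case excess risk $r$ has worst-case gap $\Omega((nr)^{-s})$. In Hölder models, the best smooth gap compatible with excess risk $O(r)$ is of order*
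$$\max\{(nr)^{-s},\ n^{-s/(s+1)},\ n^{-1/2}\}.$$

For Lipschitz functions of two variables, $s=1/2$. Every learner with the optimal excess risk $n^{-1/2}$ then has gap of order $n^{-1/4}$. The optimal gap is $n^{-1/3}$, and reaching it forces the excess risk up to $n^{-1/3}$.

For the unsmoothed gap, a group that oscillates rapidly with $\eta$ can restore the square root. We quantify this by calling $A$ *$L$-regular* if $\Pr[A=1\mid\eta(X)=t]$ is $L$-Lipschitz in $t$. This one-dimensional condition places no limit on the complexity of $A$ within a level set of $\eta$.

**Theorem 1.4 (Informal).** *Over any $d$-dimensional linear class, the minimax calibration gap for unknown $L$-regular attributes is of order*
$$\min\Big\{\sqrt{d/n},\ \ L^{1/3}(d/n)^{2/3}+L^{1/5}n^{-2/5}\Big\}.$$
*If no point has unusually high leverage, $L^{1/3}(d/n)^{2/3}$ improves to $Ld/n$, up to logarithms. For $s\le2/3$, the frontier of Theorem 1.3 also holds for this gap, up to logarithms, in a partially linear Hölder model.*

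For constant $L$ and bounded leverage, the rate is $\sqrt{d/n}$ until $d=n^{1/5}$. It stays at $n^{-2/5}$ until $d=n^{3/5}$, and is $d/n$ afterwards. The optimal learners use only least squares and a randomized binning step that never sees the attribute.

### 1.2 Related work

Multicalibration [Hébert-Johnson et al., 2018] asks for calibration on a family of groups given to the learner, with no assumption on $\eta$. Its sample complexity was determined by Collina et al. [2026] and Noarov and Roth [2026]. Błasiok et al. [2024] showed that loss-minimizing networks of most sizes are multicalibrated for groups computed by smaller networks. These results restrict the groups. Like Liu et al., we restrict $\eta$ instead.

The exponent $2/5$ first arose for calibrated multiaccuracy with known tests [Gibbs and Tibshirani, 2025; Lu et al., 2026]. Our lower bound for that term adapts their staircase construction. Lu et al. also use randomized rounding and the same balance of bin width against sampling error. Bai et al. [2021] found miscalibration of order $d/n$ for logistic regression with Gaussian features, without groups. Smooth calibration is due to Kakade and Foster [2008]. Gopalan et al. [2022] studied its group version and the link between low-degree tests and second moments.

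In statistics, undersmoothing is a classical way to estimate linear functionals [e.g., Newey, 1997]. Bickel and Ritov [2003] showed that a rate-optimal estimator cannot in general estimate all bounded linear functionals at rate $n^{-1/2}$. Low [1995] and Derumigny and Schmidt-Hieber [2023] proved bias–variance lower bounds in white noise and other specific models. Theorem 2.4 obtains a bound of that form for any model by averaging independent runs, reversing the logic of divide-and-conquer regression [Zhang et al., 2015].

The distribution-free risk bound for clipped least squares follows Forster and Warmuth [2002] and Mourtada et al. [2021]. We add a leave-two-out identity that controls the weak error. Our post-processing builds on histogram binning [Zadrozny and Elkan, 2001] and on unbiased estimation of power series by products of independent estimates [Bhanot and Kennedy, 1985].

## 2 Formal setup and results

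A score maps $X$ to $[0,1]$ and may use independent coins. A learner maps $n$ i.i.d. copies of $(X,Y)$ to a score $\hat f$. All lower bounds allow improper and randomized learners.

We write $\mathbb E_*$ and $\Pr_*$ for averages over a fresh individual and the score's coins, with training fixed. The notation $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_p$ refers to $\mathbb E_*$, while $\mathbb E$ and $\Pr$ also average over training. Constants in $\lesssim$ and $\asymp$ are universal unless stated otherwise, and $\tilde O$ hides powers of $\log n$.

Attributes are binary. Let $f^B=\mathbb E[Y\mid X,A]$, $\mathcal L(f)=\mathbb E_*(f-Y)^2$ and $\mathcal L^*=\mathcal L(f^B)$. Call $A$ *redundant* if it is independent of $Y$ given $X$, as every function of $X$ is. Then $f^B=\eta$. Call $A$ *$L$-regular* if it is redundant and $\Pr[A=1\mid\eta(X)]=\pi(\eta(X))$ for an $L$-Lipschitz function $\pi$ on $[0,1]$.

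**Definition 1 (Gaps).** The calibration gap can be written as
$$\mathbf{cal}_f(A)=\sup_{g_0,g_1:[0,1]\to[-1,1]}\mathbb E_*[(Y-f)\,g_A(f)].$$
The smooth gap $\mathbf{scal}_f(A)$ restricts the supremum to $1$-Lipschitz $g_0,g_1$. For a learner and a distribution, set
$$\Gamma=\sup_{A\text{ redundant}}\mathbb E\,\mathbf{scal}_{\hat f}(A),\qquad \Gamma_L=\sup_{A\ L\text{-regular}}\mathbb E\,\mathbf{cal}_{\hat f}(A).$$

By Błasiok et al. [2023], applied within each group, $\mathbf{scal}_f(A)$ is within a factor of two of the least $\mathbb E_*|f-f'|$ over couplings with an exactly group-calibrated $f'$. The sufficiency gap of Liu et al. is at most $2\,\mathbf{cal}_f(A)$, so our upper bounds on $\Gamma_L$ apply to it as well.

**Definition 2 (Errors).** Let $\Delta=\hat f-\eta$, $R=\mathbb E\Delta^2$ and $\mathrm{bias}(x)=\mathbb E\hat f(x)-\eta(x)$. Let
$$W_m=\sup\Big\{\sum_{j=1}^m\mathbb E|\langle\Delta,\varphi_j\rangle| :\ \sum_{j=1}^m|\varphi_j(x)|\le1\text{ for all }x\Big\},\qquad W=W_1,$$
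where the $\varphi_j$ do not depend on the sample.

Note that $\|\mathrm{bias}\|_1\le W\le\sqrt R$. The bound of Liu et al. reads $\Gamma,\Gamma_L\le\sqrt R$. A bar, as in $\bar\Gamma$, denotes the supremum over a family of distributions.

### 2.1 Excess risk, weak error and calibration

**Theorem 2.1 (Characterization).** *For every learner and distribution,*
$$\max\{R,W\}\le\Gamma\le R+4W,$$
*and $\Gamma$ is unchanged if $A$ is restricted to functions of $X$. Moreover, every attribute, redundant or not, satisfies*
$$\mathbb E\big|\mathbf{scal}_{\hat f}(A)-\mathbf{scal}_\eta(A)\big|\le\mathbb E\mathcal L(\hat f)-\mathcal L^*+4W.\tag{1}$$

The proof is in Appendix A. It matters that $A$ does not depend on the sample. For a deterministic score, the attribute $\mathbf 1\{\Delta>0\}$ has smooth gap $\|\Delta\|_1$.

### 2.2 Calibration of least squares

Let $V$ be a $d$-dimensional space of functions containing the constants. *Least squares* returns any minimizer of the empirical square loss over $V$, clipped to $[0,1]$. Let $\mathcal P(V)$ consist of all distributions for which $\eta$ agrees almost surely with an element of $V$ and lies in $[1/8,7/8]$. The feature distribution is arbitrary.

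**Theorem 2.2 (Optimal rate for linear classes).** *Suppose $\eta\in[1/8,7/8]$ almost surely, and let $w=\inf_{v\in V}\|\eta-v\|_2$. Least squares satisfies*
$$R\lesssim w^2+\frac dn,\qquad W_m\lesssim w+\frac dn+\sqrt{\frac mn},\qquad \Gamma\lesssim w+\frac dn+\frac1{\sqrt n}.$$
*If $d\le n$, every learner has $\bar\Gamma\gtrsim d/n+1/\sqrt n$ over $\mathcal P(V)$.*

The upper bounds are proved in Appendix B, and all lower bounds in Appendices D and E. The next family has the same optimal excess risk as a linear class of dimension $\log M$, yet no learner avoids the square root on it. So the optimal risk does not determine the optimal gap.

**Proposition 2.3.** *Let $n\ge55$, $n^2\le M\le e^{n/2}$ and $\gamma^2=(\log M)/(8n)$. Let $X$ be uniform on $\{\pm1\}^M$, and let $\eta$ be $1/2$ or one of the functions $1/2+\gamma x_j$. The constant score $1/2$ has $\bar R=\gamma^2$, and every learner has $\bar\Gamma\ge\bar W\ge\gamma/2$.*

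### 2.3 Lower bounds for accurate learners

For a family of distributions, let $\rho(N)$ be the minimax value of $\mathbb E\|\hat f-\eta\|_1$ with $N$ samples. For a learner, let $\bar B$ be the supremum of $\|\mathrm{bias}\|_1$ over the family.

**Theorem 2.4 (Accuracy forces miscalibration).** *For every family, every learner on $n$ samples and every integer $T\ge1$,*
$$\bar\Gamma\ge\bar B\ge\rho(nT)-\sqrt{\bar R/T}.$$
*If $\rho(N)\ge cN^{-s/(2s+1)}$ for all $N$, then $\bar B\ge c'(n\bar R)^{-s}$, where $c'>0$ depends only on $c,s>0$. In that case every learner with $\bar R=O(n^{-2s/(2s+1)})$ has $\bar\Gamma=\Theta(\sqrt{\bar R})$.*

This bound is attained. Let $\mathcal H$ be the family in which $X=(U,X')$ is uniform on $[0,1]\times[0,1]^D$ and
$$\eta=aU+g(X')\in[1/8,7/8],$$
with $a\in[0,1]$ and $g$ in the unit ball of the Hölder space $C^\beta$. The linear feature $U$ is needed only for Theorem 2.8. Put $s=\beta/D$ and
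$$G(r)=\max\{(nr)^{-s},\,n^{-s/(s+1)},\,n^{-1/2}\}.$$

**Theorem 2.5 (The accuracy–calibration frontier).** *Let $n^{-2s/(2s+1)}\le r\le1$. Over $\mathcal H$, every learner with $\bar R\le Cr$ has $\bar\Gamma\gtrsim G(r)$. Least squares on a suitable space has $\bar R\lesssim r$ and $\bar\Gamma\lesssim G(r)$. The constants depend only on $\beta,D,C$.*

### 2.4 The unsmoothed gap

Any learner with small weak error can be converted into one with small $\Gamma_L$. Let $\tau_m=\mathbb E\big[|\Delta|\mathbf 1\{|\Delta|>1/(16m)\}\big]$.

**Theorem 2.6 (Binning without the attribute).** *Consider a learner that returns deterministic scores, with errors $R,W_m,\tau_m$ on $n$ samples.*

*(a) For each $m\ge1$, there is a learner on $2n$ samples with*
$$\Gamma_L\lesssim L(R+m^{-2})+\sqrt{m/n}+W_{m+1}+mR.$$

*(b) For each $m\ge2$, there is a learner on $(\lceil\log m\rceil+2)n$ samples with*
$$\Gamma_L\lesssim L(R+m^{-2})+\sqrt{m/n}+(W_{m+1}+\tau_m+m^{-2})\log m.$$

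*Both return randomized scores with excess risk $O(R+m^{-2}+m/n)$.*

The proof is in Appendix C. Part (b) makes the law of an individual's bin depend almost only on $\eta(x)$, even though the base learner's noise varies with $x$.

Call a distribution *$\kappa$-balanced* if $V\subset L_2$ and $\sup\{v(X)^2:v\in V,\|v\|_2\le1\}\le\kappa d$ almost surely.

**Theorem 2.7 (Minimax calibration gap).** *Let $3\le d\le n$ and $L\ge1$.*

*(a) Over $\mathcal P(V)$,*
$$\inf_{\rm learners}\bar\Gamma_L\asymp\min\Big\{\sqrt{d/n},\ L^{1/3}(d/n)^{2/3}+L^{1/5}n^{-2/5}\Big\}.$$

*(b) For fixed $\kappa\ge1$, the infimum over the $\kappa$-balanced members of $\mathcal P(V)$ is, up to powers of $\log n$,*
$$\min\Big\{\sqrt{d/n},\ Ld/n+L^{1/5}n^{-2/5}\Big\}.$$

**Theorem 2.8 (The frontier for the unsmoothed gap).** *In the setting of Theorem 2.5, every learner with $\bar R\le Cr$ has $\bar\Gamma_1\gtrsim G(r)$. If $s\le2/3$, some learner has $\bar R=\tilde O(r)$ and $\bar\Gamma_1=\tilde O(G(r))$.*

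**Conclusion.** Unconstrained learning can calibrate an unknown group long before it estimates individual risks to the same precision. This benefit comes from low bias, and tuning a nonparametric model for accuracy gives it up. In finite samples, group calibration is therefore an objective distinct from risk, although the Bayes score is optimal for both. We leave open the weak error of logistic regression and of neural networks, the unsmoothed frontier for $s>2/3$, and the unsmoothed rates for deterministic scores.

## A Proof of Theorem 2.1

**Upper bound.** Let $\alpha_a(x)=\Pr[A=a\mid X=x]$. For $1$-Lipschitz $g_0,g_1$ bounded by one,
$$\mathbb E_*[(Y-\hat f)g_A(\hat f)]-\mathbb E_*[(Y-\eta)g_A(\eta)]=\mathbb E_*\big[(f^B-\hat f)(g_A(\hat f)-g_A(\eta))\big]-\sum_a\langle\Delta,\alpha_ag_a(\eta)\rangle.$$
Since $\mathbb E[f^B\mid X]=\eta$, we have $\|\Delta\|_2\le\|f^B-\hat f\|_2$. By Cauchy–Schwarz, the first term on the right has absolute value at most $\|f^B-\hat f\|_2^2=\mathcal L(\hat f)-\mathcal L^*$.

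Next write $g_a(\eta)=g_a(0)+\int_0^1g_a'(t)\mathbf 1\{\eta>t\}\,dt$. This gives
$$|\langle\Delta,\alpha_ag_a(\eta)\rangle|\le|\langle\Delta,\alpha_a\rangle|+\int_0^1|\langle\Delta,\alpha_a\mathbf 1\{\eta>t\}\rangle|\,dt.$$
The right side does not depend on $g_a$ and has expectation at most $2W$. This proves (1). For redundant $A$ we have $\mathbf{scal}_\eta(A)=0$ and $\mathbb E\mathcal L(\hat f)-\mathcal L^*=R$, so $\Gamma\le R+4W$.

**Lower bound.** Given $|\varphi|\le1$, take the redundant attribute with $\alpha_1=(1+\varphi)/2$, and tests $g_a=(1-2a)g$. Then
$$\mathbb E_*[(Y-\hat f)g_A(\hat f)]=\mathbb E_*[\Delta\,g(\hat f)\,\varphi(X)].\tag{2}$$
The choices $g=\pm1$ give $\mathbf{scal}_{\hat f}(A)\ge|\langle\Delta,\varphi\rangle|$, so $\Gamma\ge W$.

Now take $\alpha_1=\eta$, which defines a $1$-regular attribute, and $g_a(t)=a-t$. Given $X$, the variables $Y$ and $A$ are independent with mean $\eta$. Hence
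$$\mathbf{scal}_{\hat f}(A)\ge\mathbb E_*[(Y-\hat f)(A-\hat f)]=\|\Delta\|_2^2,\tag{3}$$
and $\Gamma\ge R$.

Finally, for redundant attributes the smooth gap is a supremum of affine functionals of $\alpha_1$, and so is convex in $\alpha_1$. Since $\alpha_1=\int_0^1\mathbf 1\{\alpha_1>t\}\,dt$, indicators attain the same supremum. ∎

## B Analysis of least squares

**Lemma B.1.** *In the setting of Theorem 2.2, one can write $\Delta=b+\zeta$ so that:*

1. *$R\lesssim w^2+d/n$ and $\mathbb E|b|\lesssim w+d/n$.*
2. *$\mathbb E\langle\zeta,\varphi\rangle^2\le\|\varphi\|_2^2/(2n)$ for every bounded $\varphi$.*
3. *If the distribution is $\kappa$-balanced, $n\ge2$ and $1\ge m^{-2}\ge1024\kappa(d/n)\log n$, then $\tau_m\lesssim w+d/n$.*

If $\sum_j|\varphi_j|\le1$, then $\sum_{j\le m}\|\varphi_j\|_2\le\sqrt m$. Parts 1 and 2 therefore give the bound on $W_m$ in Theorem 2.2, and Theorem 2.1 gives the bound on $\Gamma$.

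**Proof of part 1.** Let $X_0$ be the test point. Let $H$ be the orthogonal projector of $\mathbb R^{n+1}$ onto $\{(v(X_i))_{i=0}^n:v\in V\}$, and let $\lambda=H_{00}\in[0,1]$. By exchangeability, $\mathbb E\lambda\le d/(n+1)$. Put $u_i=\eta(X_i)-\frac12$ and
$$\tilde t=\sum_{i\ge1}H_{0i}\big(Y_i-\tfrac12\big),\qquad\zeta=\sum_{i\ge1}H_{0i}\big(Y_i-\eta(X_i)\big).$$
Then
$$\tilde t-u_0=\zeta-((I-H)u)_0-\lambda u_0.\tag{4}$$
By exchangeability, and by comparison with any fixed element of $V$,
$$\mathbb E((I-H)u)_0^2=\mathbb E|(I-H)u|^2/(n+1)\le w^2.$$
Also $\sum_iH_{0i}^2=\lambda$, so $\mathbb E\zeta^2\le\mathbb E\lambda/4$. Thus $\mathbb E(\tilde t-u_0)^2\lesssim w^2+d/n$.

Let $t+\frac12$ be the unclipped least squares prediction at $X_0$. Adding the point $X_0$ with this label leaves the fit optimal. Hence $t=\lambda t+\tilde t$, that is, $\tilde t=(1-\lambda)t$.

Write $[\cdot]$ for clipping to $[-\frac12,\frac12]$, so that $\Delta=[t]-u_0$. Using $|u_0|\le3/8$ and $(x-c)_+\le x^2/(4c)$,
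$$|[t]-[\tilde t]|\le\lambda/2,\qquad|[\tilde t]-\tilde t|\le\big(|\tilde t-u_0|-\tfrac18\big)_+\le2(\tilde t-u_0)^2.$$
The first inequality gives $|\Delta|\le|\tilde t-u_0|+\lambda/2$, which bounds $R$. With (4), the two inequalities show that $b=\Delta-\zeta$ satisfies
$$|b|\le\lambda+2(\tilde t-u_0)^2+|((I-H)u)_0|.$$
Take expectations and use $w\le1$.

**Proof of part 2.** Given the training features, the labels are independent with variance at most $1/4$. Therefore
$$\mathbb E\langle\zeta,\varphi\rangle^2\le\tfrac14\,\mathbb E\sum_{i=1}^n\big(\mathbb E_*[H_{0i}\varphi(X_0)]\big)^2.\tag{5}$$
We expand each square using two independent test points $X_p,X_q$. Let $\Pi$ be the projector onto the evaluations of $V$ at all $n+2$ points, and let $M=I-\Pi$. We use the convention $0/0=0$.

If point $q$ is deleted, the residual space becomes the set of vectors in the range of $M$ whose $q$th coordinate vanishes. Its projector is $M^{(q)}=M-Me_qe_q^\top M/M_{qq}$. So the weight of training point $i$ at test point $p$ is $-M^{(q)}_{ip}$, and symmetrically for $q$. Since $M^{(q)}_{qp}=M^{(p)}_{pq}=0$ and $M^2=M$,
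$$\sum_{i\ne p,q}M^{(q)}_{ip}M^{(p)}_{iq}=\Big(e_p-\frac{M_{pq}}{M_{qq}}e_q\Big)^{\!\top}M\Big(e_q-\frac{M_{pq}}{M_{pp}}e_p\Big)=\Pi_{pq}+\frac{M_{pq}^3}{M_{pp}M_{qq}}.$$
Write $\varphi_p=\varphi(X_p)$. By exchangeability of all $n+2$ points, the right side of (5) equals
$$\frac1{4(n+2)(n+1)}\,\mathbb E\sum_{p\ne q}\varphi_p\varphi_q\Big(\Pi_{pq}+\frac{M_{pq}^3}{M_{pp}M_{qq}}\Big).$$
The terms involving $\Pi$ sum to at most $\sum_p\varphi_p^2$, since $\Pi$ is a projector and has nonnegative diagonal. For the others, $|M_{pq}|\le\sqrt{M_{pp}M_{qq}}$ and the arithmetic–geometric mean inequality give the bound
$$\sum_{p\ne q}\frac{|\varphi_p\varphi_q|M_{pq}^2}{\sqrt{M_{pp}M_{qq}}}\le\sum_p\frac{\varphi_p^2}{M_{pp}}\sum_qM_{pq}^2\le\sum_p\varphi_p^2.$$
So (5) is at most $\|\varphi\|_2^2/(2(n+1))$.

**Proof of part 3.** We use the matrix Chernoff bound [Tropp, 2012]. If independent positive semidefinite matrices of size at most $d$ have norm at most $K$ and their means sum to $nI$, then their sum dominates $nI/2$ except with probability $de^{-n/(8K)}$.

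Apply this in an $L_2$-orthonormal basis of $V$, with $K=\kappa d$. The failure probability is at most $d/n$ by the hypothesis on $m$. On the good event,
$$\lambda=\sup_{v\in V}\frac{v(X_0)^2}{\sum_{i=0}^nv(X_i)^2}\le\frac{2\kappa d}n.$$
Hoeffding's inequality then bounds the conditional probability of $|\zeta|>1/(32m)$ by $2\exp(-n/(1024\kappa dm^2))\le2/n$. If $|\zeta|\le1/(32m)$ and $|\Delta|>1/(16m)$, then $|\Delta|\le2|b|$. Since $|\Delta|\le1$, we obtain $\tau_m\le2\mathbb E|b|+(d+2)/n$. ∎

## C Proof of Theorem 2.6

Let $h=1/m$. Both learners first use part of the data to build probabilities $Q_0(x),\dots,Q_m(x)$. An individual with features $x$ is sent to a random bin $J$ with these probabilities. On $n$ fresh examples, the learner computes the mean label $\hat\mu_j$ in each bin, using $1/2$ for an empty bin. The final score is $F=\hat\mu_J$.

**Lemma C.1.** *Let $K_0,\dots,K_m$ be fixed bounded functions on $[0,1]$. Put $e=\eta(X)-Jh$ and*
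$$\Xi=\sup_{|\varphi_0|,\dots,|\varphi_m|\le1}\sum_j\mathbb E|\langle Q_j-K_j(\eta),\varphi_j\rangle|.$$
*Then $F$ has excess risk at most $\mathbb Ee^2+m/n$, and for every $h'>0$,*
$$\Gamma_L\le\sqrt{m/n}+2L\,\mathbb Ee^2+4\,\mathbb E(|e|-h')_++4h'\Xi.$$

**Proof.** Let $p_j=\Pr_*[J=j]$ and $\mu_j=\mathbb E_*[\eta\mid J=j]$, ignoring bins with $p_j=0$. If bin $j$ receives $N_j$ examples, the conditional mean square of $\hat\mu_j-\mu_j$ is at most $1/(2(N_j+1))$. The binomial mean of $1/(N_j+1)$ is at most $1/((n+1)p_j)$. Thus $\mathbb E(\hat\mu_J-\mu_J)^2\le m/n$. Together with $\mathbb E(\eta-\mu_J)^2\le\mathbb Ee^2$, this gives the risk bound.

Fix an $L$-regular $A$. Since $F$ is a function of $J$ and $\mathbb E_*[(\eta-\mu_j)Q_j]=0$,
$$\mathbf{cal}_F(A)\le\mathbb E_*|\hat\mu_J-\mu_J|+2\sum_j|\mathbb E_*[(\eta-\mu_j)Q_j\alpha_1]|.$$
Write $\alpha_1=\pi(\eta)+\varphi$, where $|\varphi|\le1$ and $\mathbb E_*[\varphi\mid\eta]=0$. We bound the two contributions to the sum.

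In the first, we may replace $\pi(\eta)$ by $\pi(\eta)-\pi(\mu_j)$. It is therefore at most $L\,\mathbb E_*(\eta-\mu_J)^2\le L\,\mathbb E_*e^2$.

For the second, let $\chi_j(t)$ be $t-jh$ clipped to $[-h',h']$. By Jensen's inequality, replacing $\eta-\mu_j$ by $\chi_j(\eta)-\chi_j(\mu_j)$ costs at most $2\mathbb E_*(|e|-h')_+$ in total. What remains is at most
$$\sum_j\Big(|\langle Q_j,\chi_j(\eta)\varphi\rangle|+h'|\langle Q_j,\varphi\rangle|\Big).$$
Because $\mathbb E_*[\varphi\mid\eta]=0$, we may subtract $K_j(\eta)$ from $Q_j$ in both inner products. The expectation is then at most $2h'\Xi$. ∎

### C.1 Part (a)

Take $K_j(t)=\cos^2(\pi(mt-j)/2)\,\mathbf 1\{|mt-j|\le1\}$. These functions are continuously differentiable and sum to one on $[0,1]$. They satisfy $\sum_j|K_j'|\lesssim m$, and $\sum_j|K_j''|\lesssim m^2$ almost everywhere.

Set $Q_j=K_j(\hat f)$. Taylor's formula gives
$$\sum_j|Q_j-K_j(\eta)-K_j'(\eta)\Delta|\lesssim m^2\Delta^2,$$
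so $\Xi\lesssim mW_{m+1}+m^2R$. Also $|e|\le|\Delta|+h$, whence $\mathbb Ee^2\le2(R+h^2)$ and $\mathbb E(|e|-2h)_+\le mR/4$. Apply Lemma C.1 with $h'=2h$. ∎

### C.2 Part (b)

The term $mR$ came from the Taylor remainder. We now remove it by estimating the Taylor series of $K_j(\eta)$, while keeping the estimates nonnegative.

**The kernel.** Let $Z$ have the logistic density $\phi(y)=1/(4\cosh^2(y/2))$. Let $K_j(t)$ be the probability that $\lfloor mt+Z\rfloor$, clipped to $\{0,\dots,m\}$, equals $j$. So $K_j(t)$ is the integral of $\phi(y-mt)$ over a fixed interval.

For real $y$ and complex $|z|\le1$, the inequality $|\cosh(a+ib)|\ge\cosh a\,|\cos b|$ gives
$$|\phi(y+z)|\le\frac{\exp(1)}{\cos^2(1/2)}\,\phi(y)\le4\phi(y).$$
By Cauchy's estimate,
$$|K_j^{(l)}(t)|/l!\le4m^lK_j(t).\tag{6}$$

**The construction.** Let $k=\lceil\log m\rceil$. Train independent copies $f_0,\dots,f_k$ of the base learner, with errors $\Delta_i$. Let $\delta_i$ be $f_i-f_0$ clipped to $[-h/8,h/8]$. Define
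$$a_{jl}=K_j^{(l)}(f_0)/l!,\qquad Q_j=\sum_{l=0}^ka_{jl}\,\delta_1\cdots\delta_l.$$
Since $\sum_jK_j\equiv1$, the $Q_j$ sum to one. By (6), $|Q_j-K_j(f_0)|\le\frac47K_j(f_0)$. Hence $0\le Q_j\le2K_j(f_0)$, and the $Q_j$ are probabilities.

**Bounding $\Xi$.** Let $E=\{|\Delta_0|\le h/16\}$. Its complement has probability at most $16m\tau_m$, and contributes at most $32m\tau_m$ to $\Xi$.

On $E$, put $\delta=\eta-f_0$, so that $K_j(\eta)=\sum_{l\ge0}a_{jl}\delta^l$. Telescoping the products gives
$$Q_j-K_j(\eta)=\sum_{i=1}^k(\delta_i-\delta)c_{ji}-\sum_{l>k}a_{jl}\delta^l,\qquad c_{ji}=\delta_1\cdots\delta_{i-1}\sum_{l=i}^ka_{jl}\delta^{l-i}.$$
By (6), $\sum_j|c_{ji}|\le37m\,8^{-i}$. The terms with $l>k$, summed over $j$, have total size at most $16^{-k}\le h$.

On $E$, the difference $\delta_i-\delta$ equals $\Delta_i$ when $|\Delta_i|\le h/16$, and otherwise lies between $0$ and $\Delta_i$. Replacing it by $\Delta_i$ for all $i$ thus costs $O(m\tau_m)$.

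The functions $c_{ji}\mathbf 1_E$ depend only on $f_0,\dots,f_{i-1}$, which are independent of $\Delta_i$. Conditioning on them and applying Definition 2,
$$\sum_j\mathbb E|\langle\Delta_i,c_{ji}\mathbf 1_E\varphi_j\rangle|\le37m\,8^{-i}\,W_{m+1}.$$
Summing over $i$ gives $\Xi\lesssim m(W_{m+1}+\tau_m)+h$.

**Bounding $e$.** If $J$ were drawn from $K_j(f_0)$, we would have $|f_0-Jh|\le h(1+|Z|)$. Since $Q_j\le2K_j(f_0)$, it follows that $\mathbb Ee^2\lesssim R+h^2$. For $h'=h(2+\log m)$, it also follows that
$$\mathbb E(|e|-h')_+\le\mathbb E(|\Delta_0|-h)_++2h\,\mathbb E(|Z|-\log m)_+\le\tau_m+4h^2.$$
Lemma C.1 completes the proof. ∎

### C.3 Upper bounds in Theorem 2.7

Least squares alone has $\Gamma_L\le\sqrt R\lesssim\sqrt{d/n}$. This suffices when $L^2d/n\ge1$, so assume otherwise.

For (a), Theorems 2.2 and 2.6(a), applied to halves of the sample, give
$$\Gamma_L\lesssim L/m^2+(L+m)d/n+\sqrt{m/n}.$$
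Take $m=\lfloor\min\{(Ln/d)^{1/3},(L^2n)^{1/5}\}\rfloor$, and note that $Ld/n\le L^{1/3}(d/n)^{2/3}$.

For (b), use blocks of size $n_0=\lfloor n/(\log n+3)\rfloor$, and put $m_0=(n_0/(1024\kappa d\log n_0))^{1/2}$. For $2\le m\le m_0$, Lemma B.1 and Theorem 2.6(b) give
$$\Gamma_L=\tilde O\big(L(w^2+m^{-2})+w+\sqrt{m/n}\big),\qquad\text{excess risk }\tilde O(w^2+m^{-2}+m/n).\tag{7}$$
Here $w=0$, and we take $m=\lfloor\min\{m_0,(L^2n)^{1/5}\}\rfloor$. If $n_0<2$ or $m<2$, the claimed rate is at least an inverse power of $\log n$, and there is nothing to prove. ∎

## D Lower bounds for parametric classes

We use the following form of Assouad's argument. A *cube* is a family with a fixed feature distribution and
$$\eta_\sigma=\eta_0+\sum_i\sigma_i\psi_i\in[1/4,3/4],\qquad\sigma_i\in\{\pm1\},$$
where the $\psi_i$ have disjoint supports and $\|\psi_i\|_2^2\le1/(64n)$. On a cube, $\mathbb E$ and $\Pr$ also average over uniform $\sigma$.

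**Lemma D.1.** *Fix $i$ and $a>0$. Let $\ell_\sigma(f)\ge0$ and $q(f)\in[0,1]$ satisfy $\ell_\sigma+\ell_{\sigma'}\ge2aq$ whenever $\sigma,\sigma'$ differ only at $i$. Then $\mathbb E\ell_\sigma(\hat f)\ge a(\mathbb Eq(\hat f)-\frac12)$. In particular,*
$$\mathbb E\big[|\Delta|\mathbf 1\{\psi_i\ne0\}\big]\ge\|\psi_i\|_1/2.\tag{8}$$

**Proof.** For $x,y\in[1/4,3/4]$, the Kullback–Leibler divergence between Bernoulli laws with these means is at most $\frac{16}3(x-y)^2$. The laws $P,P'$ of $\hat f$ under $\sigma,\sigma'$ therefore have divergence at most $1/3$. By Pinsker's inequality their total variation distance is at most $1/2$. Hence
$$\mathbb E_P\ell_\sigma+\mathbb E_{P'}\ell_{\sigma'}\ge2a\int q\,d(P\wedge P')\ge a(\mathbb E_Pq+\mathbb E_{P'}q-1).$$
Average over $\sigma$. For (8), take $q=1$ and $a=\|\psi_i\|_1$. ∎

**Lemma D.2.** *For every learner, distribution and $\gamma>0$,*
$$\Gamma_L\ge\tfrac17\min\{L\gamma^2,\gamma\}\,\Pr[|\Delta|\ge\gamma].$$

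**Proof.** Let $\Omega=\min\{L,1/\gamma\}$. For $\omega\in[0,\Omega]$, apply (2) with $\varphi=\cos(\omega\eta+\theta)$ and $g(t)=\sin(\omega t+\theta)$. The attribute is $L$-regular. Averaging over a uniform phase $\theta$ gives $\Gamma_L\ge\frac12\mathbb E[\Delta\sin\omega\Delta]$. Averaging over $\omega$ with density $2(\Omega-\omega)/\Omega^2$ gives
$$\Gamma_L\ge\frac1\Omega\,\mathbb E\Big[1-\frac{\sin\Omega\Delta}{\Omega\Delta}\Big].$$
Now use $1-(\sin x)/x\ge\min\{x^2,1\}/7$. ∎

Since $\dim V=d$, there are $d$ points on which elements of $V$ take arbitrary values. Every cube supported on these points lies in $\mathcal P(V)$. A uniform distribution on any subset of them is $1$-balanced.

### D.1 Lower bound in Theorem 2.2

Take $X$ uniform on the $d$ points, with $\eta_\sigma(i)=\frac12+\gamma\sigma_i$ and $\gamma=\frac18\sqrt{d/n}$. Call this the *flat cube*. By (8), $\mathbb E|\Delta|\ge\gamma/2$, so $\bar\Gamma\ge\bar R\gtrsim d/n$.

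Next take the two constants $\eta=\frac12\pm\frac1{8\sqrt n}$. Lemma D.1 with $\ell_\sigma=|\langle f-\eta_\sigma,1\rangle|$ and $q=1$ shows that a constant attribute has expected smooth gap at least $1/(16\sqrt n)$. ∎

### D.2 Lower bounds in Theorem 2.7

**The term $Ld/n$.** On the flat cube, let $\ell_\sigma=\Pr_*[|f-\eta_\sigma|\ge\gamma\mid X=i]$. Lemma D.1 with $a=\frac12$ and $q=1$ gives $\Pr[|\Delta|\ge\gamma]\ge\frac14$. By Lemma D.2,
$$\bar\Gamma_L\gtrsim\min\{Ld/n,\sqrt{d/n}\}.\tag{9}$$

**The term $L^{1/3}(d/n)^{2/3}$.** Put
$$\nu=(d-2)/n,\quad L'=\min\{L,\nu^{-1/2}\},\quad\gamma=\tfrac14(\nu/L')^{1/3},\quad p=L'\gamma/2\le\tfrac18.$$
Give $d-2$ *light* points mass $p/(d-2)$ each, with $\eta_\sigma(i)=\frac12+\gamma\sigma_i$. Give the other two points mass $(1-p)/2$ each, with the fixed values $\frac12+\gamma$ and $\frac12-\gamma$. This is a cube, because $p\gamma^2=\nu/128$.

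Let $A^\pm$ indicate the light points with $\sigma_i=\pm1$. The conditional probability of each group is at most $4p$ at one value of $\eta$, and zero at the other. The two values differ by $2\gamma$, so both attributes are $L'$-regular.

Since $\eta$ is constant on each group, $\mathbf{cal}_{\hat f}(A^\pm)\ge\mathbb E_*[|\Delta|A^\pm]$. Summing and using (8),
$$2\bar\Gamma_L\ge p\gamma/2\gtrsim\min\{L^{1/3}(d/n)^{2/3},\sqrt{d/n}\}.\tag{10}$$

**The term $L^{1/5}n^{-2/5}$.** Let $m=\lfloor\min\{d,(L^2n)^{1/5},n^{1/3}\}\rfloor$ and $\gamma=\frac18\sqrt{m/n}\le\frac1{8m}$. Take $X$ uniform on $m$ points, with
$$\eta_\sigma(i)=t_i+\gamma\sigma_i,\qquad t_i=\frac14+\frac{2i-1}{4m}.$$
The open intervals $I_i$ of radius $1/(4m)$ about the $t_i$ are disjoint. The gap of a constant attribute is therefore at least $\sum_i\ell_{\sigma,i}$, where $\ell_{\sigma,i}=|\mathbb E_*[(\eta_\sigma-f)\mathbf 1\{f\in I_i\}]|$.

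Flipping $\sigma_i$ changes the expression inside the absolute value by $2\gamma q/m$, where $q=\Pr_*[f\in I_i\mid X=i]$. Lemma D.1 gives
$$\bar\Gamma_L\ge\gamma\big(\Pr[\hat f\in I_X]-\tfrac12\big).$$
If the probability is at least $3/4$, then $\bar\Gamma_L\ge\gamma/4$. Otherwise $\Pr[|\Delta|\ge1/(8m)]\ge1/4$, and Lemma D.2 gives $\bar\Gamma_L\gtrsim\min\{L/m^2,1/m\}\ge\sqrt{m/n}$. In both cases,
$$\bar\Gamma_L\gtrsim\min\{\sqrt{d/n},\,L^{1/5}n^{-2/5},\,n^{-1/3}\}.\tag{11}$$

If $n^{-1/3}$ is the smallest entry, then $d,L\ge n^{1/3}$, and (9) already gives $\sqrt{d/n}$. So that entry can be dropped. Now (10) and (11) prove part (a). The cubes behind (9) and (11) are $1$-balanced, which proves part (b). ∎

### D.3 Proof of Proposition 2.3

Let $\mathbb E_0$ refer to $\eta=1/2$ and $\mathbb E_j$ to $\eta=1/2+\gamma x_j$. Put $Z_j=\langle\hat f-\frac12,x_j\rangle$. Bessel's inequality gives $\sum_jZ_j^2\le1/4$, so $\mathbb E_0Z_j^2\le1/(4M)$ for some $j$.

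Under $\mathbb E_0$, the likelihood ratio of the two sample laws has second moment $(1+4\gamma^2)^n\le\sqrt M$. By Cauchy–Schwarz,
$$\mathbb E_jZ_j\le M^{-1/4}/2\le1/(2\sqrt n)\le\gamma/2,$$
where the last step uses $\log M\ge8$. Under the $j$th distribution, $\langle\Delta,x_j\rangle=Z_j-\gamma$, so $W\ge\gamma/2$. ∎

## E The accuracy–calibration frontier

### E.1 Proof of Theorem 2.4

Theorem 2.1 gives $\bar\Gamma\ge\bar W\ge\bar B$. Run the learner on $T$ independent samples and average the scores, also averaging over their coins. The result has the same bias and integrated variance at most $R/T$. Hence $\rho(nT)\le\bar B+\sqrt{\bar R/T}$.

Now let $T_0=(4\bar R/c^2)^{2s+1}n^{2s}$. Since $\bar R\ge\rho(n)^2$, we have $T_0\ge1$. For $T=\lceil T_0\rceil\le2T_0$,
$$\sqrt{\bar R/T}\le\tfrac c2(nT)^{-s/(2s+1)}.$$
Therefore $\bar B\ge\frac c2(2nT_0)^{-s/(2s+1)}=c'(n\bar R)^{-s}$. The last claim follows on combining this with $\Gamma\le\sqrt R$. ∎

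### E.2 Lower bounds in Theorems 2.5 and 2.8

Let $\varepsilon$ be the supremum of $\mathbb E\,\mathbf{scal}_{\hat f}(A)$ over $\mathcal H$ and over $1$-regular attributes. Then $\varepsilon\le\min\{\bar\Gamma,\bar\Gamma_1\}$, so it suffices to bound $\varepsilon$ from below. By (3), $\varepsilon\ge\bar R$. The two constants in Section D.1 give $\varepsilon\gtrsim n^{-1/2}$.

Let $\mathcal G$ be the family with $X'$ uniform on $[0,1]^D$ and regression function $g$ in the unit Hölder ball, with values in $[1/4,3/4]$. For sample size $N$, take a grid of side $1/k$ with $k=\lceil N^{1/(2\beta+D)}\rceil$. Place in each cell a rescaled smooth bump of height $c_0k^{-\beta}$. For small $c_0$, these bumps form a cube in $\mathcal G$ about the constant $1/2$. By (8), $\rho(N)\gtrsim N^{-s/(2s+1)}$ for $\mathcal G$.

We convert the given learner into a learner for $\mathcal G$. To each example, attach an independent uniform $U$. With probability $1/2$, replace its label by a Bernoulli variable of mean $U$. The new distribution has $\eta=(U+g(X'))/2$ and lies in $\mathcal H$. Let $\hat f$ be the score learned from these data.

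Fix a smooth $\Psi$ that equals $0$ below $3/8$, equals $1$ above $5/8$, and satisfies $\Psi(1-t)=1-\Psi(t)$. Then
$$\int_0^1\Psi\Big(\frac{u+y}2\Big)du=y\qquad\text{for }y\in[1/4,3/4].$$
So $g=\mathbb E_*[\Psi(\eta)\mid X']$, and we estimate it by $\hat g=\mathbb E_*[\Psi(\hat f)\mid X']$. Since $\Psi$ is Lipschitz, $\mathbb E\|\hat g-g\|_2^2\lesssim\bar R$. For $|\varphi|\le1$, Taylor's formula gives
$$|\langle\hat g-g,\varphi\rangle|\le|\langle\Delta,\Psi'(\eta)\varphi(X')\rangle|+O(\|\Delta\|_2^2).$$

Given $X'$, the variable $\eta$ has density $2$ throughout $[3/8,5/8]$, which contains the support of $\Psi'$. Hence
$$\mathbb E_*[\Psi'(\eta)\varphi(X')\mid\eta]=\Psi'(\eta)\,\mathbb E_*\varphi.$$
For a small universal $c_1>0$, the attribute with $\alpha_1=(1+c_1\Psi'(\eta)\varphi)/2$ is therefore $1$-regular, whatever $\varphi$ is. By (2),
$$\mathbb E|\langle\hat g-g,\varphi\rangle|\lesssim\varepsilon+\bar R\le2\varepsilon.$$

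Thus $\hat g$ has bias $O(\varepsilon)$ in $L_1$ and excess risk $O(\bar R)$. Theorem 2.4 for $\mathcal G$ gives $\varepsilon\gtrsim(n\bar R)^{-s}$. Substituting $\bar R\le Cr$ gives $\varepsilon\gtrsim(nr)^{-s}$, and substituting $\bar R\le\varepsilon$ gives $\varepsilon\gtrsim n^{-s/(s+1)}$. ∎

### E.3 Upper bounds in Theorems 2.5 and 2.8

Replacing $r$ by $\min\{r,n^{-s/(s+1)}\}$ does not change $G(r)$. So we may assume
$$n^{-2s/(2s+1)}\le r\le n^{-s/(s+1)}.\tag{12}$$
In this range, $(nr)^{-2s}\le r\le(nr)^{-s}$.

Let $V$ be spanned by $U$ and the piecewise polynomials in $X'$ of degree at most $\lfloor\beta\rfloor$ on a grid of side $1/\lceil(nr)^{1/D}\rceil$. Then $d\asymp nr$, and Taylor's theorem gives $w\lesssim(nr)^{-s}$. Theorem 2.2 yields $\bar R\lesssim r$ and $\bar\Gamma\lesssim(nr)^{-s}+n^{-1/2}$. This proves Theorem 2.5.

For Theorem 2.8, the uniform distribution is $O(1)$-balanced for $V$. This follows from equivalence of norms on polynomials in each cell, and from the orthogonality of $U-\frac12$ to functions of $X'$. For large $n$, apply (7) with $L=1$ and $m=\lfloor m_0\rfloor$, which is $r^{-1/2}$ up to logarithms. We obtain
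$$\bar\Gamma_1=\tilde O\big((nr)^{-s}+(n^2r)^{-1/4}\big),\qquad\bar R=\tilde O\big(r+1/(n\sqrt r)\big).$$

Let $s\le2/3$. Then $r\ge n^{-2/3}$, so $\bar R=\tilde O(r)$. It remains to check that $(n^2r)^{-1/4}\le(nr)^{-s}$. At the left endpoint of (12), this reads $r\ge n^{-2/3}$. At the right endpoint, it reads $r\ge n^{-2/5}$, which holds because $s\le2/3$. The logarithms of both sides are affine in $\log r$, so the inequality holds throughout. ∎
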